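\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cf}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\title{Scene Frequencies Decide What Is Kept:\\
Nuisance at the Global Optima of Gaussian-Regularized JEPAs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In high dimension, the amount of nuisance at a global optimum of a
Gaussian-regularized JEPA can be computed from the scene probabilities.
Xu exhibited one whitened 512-dimensional model in which every global
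minimizer has nuisance fraction above $0.00015$. For the same model and
objective, we prove that this fraction lies between $1/5$ and $1/3$, and that
at least $2^{200}$ minimizers stay far apart under all rotations. We then
treat every finite scene law. Under whitening, an explicit convex program
gives the optimal loss and the nuisance of each scene, with errors uniform in
the law. When the batch size $N$ and dimension $k$ satisfy $1\ll N\ll k$, we
obtain exact limits both with and without whitening. With whitening and a
small regularization weight, the nuisance fraction is
$\sum_s(p_s-1/k)_++o(1)$. Without whitening, the nuisance of scene $s$ is an
explicit function of its expected batch count. Finally, for every $k\ge2$ we
find the exact weight above which pooling the views destabilizes scene
invariance for all scene laws, including Gaussian ones.
\end{abstract}

\section{Introduction}
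Two views of a scene differ in details that are drawn afresh for each view.
A JEPA's prediction loss charges for encoding these details, but its Gaussian
regularizer may gain from them. Xu \cite{xu} proved that the gain can win at
every global optimum, even under exact whitening and with enough scenes to
fill every output coordinate.

That theorem concerns a single scene law, and it places the nuisance share of
the variance somewhere in $(0.00015,1]$. It therefore leaves open whether
optimal encoders are almost invariant or almost pure noise. It also leaves
open which scene laws produce the effect and whether whitening matters.
Failure of uniqueness up to rotation is shown in \cite{xu} only for scalar
outputs.

We answer these questions with lower bounds that hold for all encoders,
invariant or not, and with constructions that nearly attain them. There are
three main results.

\noindent\textbf{A sharp weight threshold, and nonuniqueness.}
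Above an explicit weight $\lambda_c$, pooled regularization makes every
nonzero scene-only encoder unstable, for any scene law and any $k\ge2$. The
value $\lambda_c$ is best possible. For finite scene laws, a minimizer that
keeps nuisance is never unique up to rotation.

\noindent\textbf{The size of the effect in Xu's model.}
Every global minimizer has nuisance fraction in $(1/5,1/3)$. This raises the
lower bound more than 1300-fold and determines the fraction within a factor
$5/3$. The bound on cross-modal error rises from $0.0003$ to $0.4$.

\noindent\textbf{A solution for all finite scene laws.}
In high dimension we determine, scene by scene, the nuisance of every
near-optimal encoder, with or without whitening.

\section{Related work}
\subsection{Invariance and uniqueness at global optima}
Balestriero and LeCun derive cross-modal agreement from good views when the
optimum is unique up to rotation \cite{goodviews}. Positive identification
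results hold for smooth content--style models \cite{content} and for
Gaussian worlds under a hard Gaussian constraint \cite{klindt}.

The closest work is Xu's \cite{xu}. We take from it the model, the expected
pooled statistic, the idea of relabeling observations within a scene, and the
passage from nuisance to cross-modal error. Theorem~\ref{thm:512} strengthens
each bound in its Theorem~2.

More recently, Chen \cite{chen} constructed scalar models in which every
optimum discards a predictable task variable. That paper gives sufficient
conditions for a factor to be dropped, and its equal-law comparison is the
device behind Theorem~\ref{thm:threshold}(b). \c{C}elik and G\"olo\u{g}lu
\cite{celik} bound the collapse threshold of a one-dimensional model. These
results do not quantify the retention of resampled nuisance. Splitting classes
by a rotation, as in Theorem~\ref{thm:threshold}(a), was used to study class
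collapse in supervised contrastive learning \cite{balanced}.

\subsection{Sliced Gaussian matching in high dimension}
The sliced Epps--Pulley (EP) regularizer comes from LeJEPA \cite{lejepa}. Its
kernel and the large-dimension form of that kernel are studied in
\cite{cw,kerjepa}. Das and Chaudhari \cite{das} show that it detects
anisotropy poorly in high dimension, and that alignment favors small norms for
images whose views disagree. Our near-optimal encoder for Xu's model has the
latter feature.

Typical projections of a whitened vector are governed by the law of its norm
\cite{sudakov,df}. We use the characteristic-function form of this principle
from Bobkov, Chistyakov and G\"otze \cite{bcg}.

\section{Views, objectives, and nuisance profiles}
\label{sec:setup}
Let $k\ge2$. The scene $S$ has a finite law $(p_s)$ with all $p_s>0$, except
in Theorem~\ref{thm:threshold}, where its law is arbitrary. Each of $V\ge2$
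views keeps $S$ and draws an independent nuisance $U$, uniform on
$\{-1,1\}^k$. The \emph{free domain} consists of all square-integrable
encoders $h(S,U)\in\R^k$. The \emph{white domain} adds the constraints
$\E h=0$ and $\E hh^\top=I_k$. The \emph{profile} of $h$ is
\[
 q_s=\frac1k\norm{\E[h\mid S=s]}^2,\qquad
 n_s=\frac1k\E\big[\norm{h-\E[h\mid S]}^2\,\big|\,S=s\big].
\]
We put $r_s=q_s+n_s$ and $u(h)=\E n_S$. An encoder is \emph{scene-only} if
$u(h)=0$. On the white domain, $u$ is the fraction of variance due to
nuisance.

With $G$ global views, $1\le G\le V$, the coordinate-mean squared distance to
their center has expectation $cu$, where $c=1+1/G-2/V\in(0,2]$. Let
$g(t)=e^{-t^2/2}$. The EP statistic of $m$ outputs in direction $\theta$ is
\[
 m\int\Big|\frac1m\sum_{j=1}^m e^{it\theta^\top h_j}-g(t)\Big|^2d\nu(t).
\]
Here $\nu$ is any finite measure on $[0,\infty)$ with a finite sixth moment
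and at least two positive support points. A batch has $N\ge2$ independent
examples. The \emph{pooled} convention uses all $NV$ outputs at once. The
\emph{per-view} convention averages $V$ statistics of size $N$.

The objective is $cu$ plus $\lambda>0$ times the expectation of the statistic
over the batch and a uniform $\theta\in\mathbb S^{k-1}$. Up to an additive
constant (Appendix~\ref{app:basic}), it equals
\begin{equation}
 F(h)=c\,u(h)+\beta J_c(h)
 +\gamma\int\E_\theta|\cf_h(t\theta)-\rho g(t)|^2\,d\nu(t),
 \qquad \rho=\frac N{N-1}.
 \label{eq:F}
\end{equation}
In this formula $\cf_h$ is the characteristic function of $h$, and
$J_c=\int\E\cos(t\theta^\top(h-h'))\,d\nu$ for two views $h,h'$ of one scene.
The coefficients are
\[
 (\beta,\gamma)=\big(\lambda(V-1),\ \lambda V(N-1)\big)\ \text{(pooled)},
 \qquad
 (\beta,\gamma)=\big(0,\ \lambda(N-1)\big)\ \text{(per-view)}.
\]
For a finite scene law the white domain is compact and contains $h=U$, so $F$
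attains its minimum there. Throughout, we write
\[
 \kappa(n)=\int e^{-t^2n}d\nu(t),\quad A=\kappa(0),\quad M_2=-\kappa'(0),
 \quad f(n)=cn+\beta\kappa(n).
\]

\section{Pooling breaks invariance and uniqueness above a sharp weight}
The pooled statistic compares views of the same example, and so pushes them
apart. The next theorem locates the weight at which this push exceeds the
pull of prediction.

\begin{theorem}[Sharp threshold]
\label{thm:threshold}
Use the pooled convention on either domain, and let
$\lambda_c=c/((V-1)M_2)$.
\begin{enumerate}
\item[(a)] If $\lambda>\lambda_c$, then for every scene law, no nonzero
scene-only encoder is a local minimizer of $F$ in $L^2$.
\item[(b)] If $\lambda\le\lambda_c$ and the scene law is atomless, every
encoder with $u>0$ has strictly larger loss than some scene-only encoder in
the same domain.
\end{enumerate}
\end{theorem}

Part (a) covers Gaussian scenes, for which a scene-only encoder can have zero
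prediction loss and an exactly Gaussian output. Failure of invariance thus
needs no shortage of scenes. Whatever its cause, retained nuisance also
destroys uniqueness.

\begin{proposition}[Separated minimizers]
\label{prop:many}
Let the scene law be finite, and let $h$ be a global minimizer on either
domain with $u(h)>0$. If $0<\eps<1$ and $\binom m2k<\eps^2(2^k-1)$, there are
global minimizers $h_1,\dots,h_m$ with
\[
 \min_{Q\in O(k)}\frac1k\E\norm{h_i(S,U)-Qh_j(S,U)}^2\ge2(1-\eps)u(h)
 \qquad(i\ne j).
\]
The choice $m=2$, $\eps=5/6$ is allowed for every $k\ge2$.
\end{proposition}

\paragraph{Why the scene law does not enter.}
Rotate a scene-only output by a small angle whose sign is one nuisance bit.
This preserves whitening. The last term of \eqref{eq:F} is convex and rotation
invariant in the output law, so it cannot increase. The first two terms change
by $(c-\beta M_2+o(1))u$. Appendix~\ref{app:threshold} proves both statements.

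\section{The 512-dimensional optimum keeps a fifth to a third nuisance}
\label{sec:512}
Xu's model has $k=512$, two \emph{heavy} scenes of probability $1/4$, and 511
\emph{light} scenes of probability $1/1022$. It is pooled, with $N=256$,
$V=8$, $G=2$ and $\lambda=1/50$. The measure $\nu$ gives mass
$\frac3{16}d_jg(t_j)$ to $t_j=3j/16$ for $0\le j\le16$, where $d_0=d_{16}=1$
and $d_j=2$ otherwise. Here $\lambda_c\approx0.0734$, so
Theorem~\ref{thm:threshold}(a) does not apply. Let $\zeta(S)\in\R^{512}$ be an
orthonormal basis of the centered scene functions.

\begin{theorem}[Two-sided bounds in Xu's model]
\label{thm:512}
Every global minimizer on the white domain satisfies
\[
 \frac15<u(h)<\frac13 .
\]
Any two global minimizers, evaluated on one scene with independent nuisances,
satisfy $\min_{Q\in O(k)}\E\norm{h_1-Qh_2}^2/k>2/5$. There are $2^{200}$
global minimizers whose pairwise errors exceed $0.39$ even when they are
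evaluated on the same observation.

In the linear class $h=W(\zeta,U)$ with $WW^\top=I_{512}$, every minimizer has
$u>1/6$, and the error under independent nuisances exceeds $1/3$.
\end{theorem}

\paragraph{Why the fraction is near one quarter.}
Whitening forces $q_s\le3/512$ on a heavy scene. Its outputs can therefore
reach a Gaussian-like norm only through nuisance. If heavy scenes have mean
squared norm $(1-\delta)k$, light scenes have $(1+\delta)k$. Increasing
$\delta$ saves prediction loss linearly, while Jensen's inequality gives an EP
cost of order $\delta^4$ for every encoder. These balance near $\delta=1/2$.
Appendix~\ref{app:512} constructs an encoder with $u=1/4$ and $F<0.709$, and
shows that $F>0.711$ whenever $u\notin(1/5,1/3)$.

\section{Scene frequencies determine the retained nuisance}
\label{sec:general}
The same balance can be formulated for any finite scene law. Put
$L_r(t)=\E e^{-t^2r_S/2}$ with $r=q+n$, and consider the convex program
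\begin{equation}
\begin{gathered}
 \text{minimize}\quad
 \cE(q,n)=\E f(n_S)+\gamma\int(L_r-\rho g)_+^2\,d\nu\\
 \text{subject to}\quad 0\le q_s\le\frac1{kp_s},\qquad n_s\ge0,\qquad
 \E r_S=1 .
\end{gathered}
\label{eq:program}
\end{equation}
It has two variables per scene, whereas an encoder has $k2^k$.

\begin{theorem}[Convex reduction under whitening]
\label{thm:program}
Let $\eta=(1+\gamma)/k+\gamma/N^2$. There is a constant $C$, depending only on
$\nu$, such that for every finite scene law and either convention,
\[
 \Big|\min_{\rm white}F-\min\cE\Big|\le C\eta .
\]
In the pooled convention all minimizers of \eqref{eq:program} have the same
component $n^*$. Every white encoder with $F(h)\le\min_{\rm white}F+\Delta$
then satisfies
\[
 \E|n_S(h)-n^*_S|\le C\sqrt{(\eta+\Delta)/\beta}.
\]
\end{theorem}

For fixed $\lambda$ and $V$, the last bound is $O(\sqrt{N/k+1/N})$ at global
minimizers. When this tends to zero, the scenes decouple and we can also
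solve the problem without whitening. For $w\ge0$ define
\begin{equation}
 B(n)=\kappa(n)-\kappa(1)-\kappa'(1)(n-1),\qquad
 \bar n(w)=\operatorname*{arg\,min}_{0\le n\le1}\,\{f(n)+wB(n)\}.
 \label{eq:nbar}
\end{equation}

\begin{theorem}[Exact limits with and without whitening]
\label{thm:limit}
Fix $\lambda,V,G,\nu$ and either convention. Let $N\to\infty$ and
$k/N\to\infty$ along any sequence of finite scene laws. Suppose $F(h)$ is
within $o(1)$ of its infimum over the chosen domain. Then
\begin{align*}
 \E\big|n_S(h)-\bar n(\gamma p_S)\big|&\longrightarrow0
 &&\text{on the free domain},\\
 \E\Big|n_S(h)-\max\Big\{\bar n(0),\,1-\frac1{kp_S}\Big\}\Big|
 &\longrightarrow0&&\text{on the white domain}.
\end{align*}
\end{theorem}

Differentiating \eqref{eq:nbar} at zero shows that
\begin{equation}
 \bar n(w)>0\quad\Longleftrightarrow\quad
 \beta M_2+w\,(M_2+\kappa'(1))>c .
 \label{eq:onset}
\end{equation}
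In particular, $\bar n(0)=0$ in the per-view convention, and in the pooled
convention when $\lambda\le\lambda_c$. In these cases the whitened limit reads
\[
 u(h)=\sum_s\Big(p_s-\frac1k\Big)_++o(1).
\]
With the values of $\lambda,V,G,\nu$ in Section~\ref{sec:512}, condition
\eqref{eq:onset} says that $(N-1)p_s$ exceeds approximately $2.92$. For the
Gaussian window $d\nu=2e^{-t^2/2}dt$, the value $\bar n(w)$ is the point of
$[0,1]$ nearest to
\[
 \frac12\left(\frac{\beta+w}{c/\sqrt{2\pi}+3^{-3/2}w}\right)^{2/3}-\frac12 .
\]

\paragraph{Why the scenes decouple.}
In high dimension the EP kernel splits into a radial term, a term linear in
the inner product, and a nonnegative remainder. The radial term confines the
outputs to a thin shell, and centering then removes the linear term. Nearly
orthogonal scene means make the remainder negligible between different scenes.
Within a scene it is at least $B(n_s)$, up to small errors, and isotropic
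nuisance attains this bound. Appendices~\ref{app:program} and~\ref{app:limit}
contain the proofs.

\section{Implications for JEPA objectives}
The results separate three sources of nuisance. Pooling acts on all scenes
once $\lambda>\lambda_c$. Repetition within a batch acts on scenes of
probability at least of order $1/N$. Whitening lowers that scale to $1/k$.

Whitening can therefore create nuisance even when there are enough scenes to
fill every coordinate. Spread half the mass evenly over $\lceil\sqrt{Nk}\rceil$
scenes and the other half evenly over $k$ further scenes. For
$\lambda<\lambda_c$, Theorem~\ref{thm:limit} gives $u\to0$ on the free domain
and $u\to1/2$ on the white domain. With two heavy scenes and $k-1$ light ones,
as in Xu's model, it gives $u\to1/2$ on both.

The last example also shows that $N=256$ is far from the limit, since
Theorem~\ref{thm:512} gives $u<1/3$ there. The program \eqref{eq:program}
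keeps the variation in norm that accounts for this difference. We prove no
general formula for $N$ comparable to or larger than $k$. All results concern
the expected objective; they do not address a single realized batch or
training dynamics.

\section{Conclusion}
The nuisance in Xu's counterexample is a constant fraction of the
representation, between a fifth and a third of its variance. For large batches
and still larger dimension, the retained amount is an explicit function of the
scene probabilities, with or without whitening. Above a sharp pooled weight,
no scene law admits a nonzero invariant optimum.

\begin{thebibliography}{99}\small
\bibitem{xu} A.~Xu. Good views are not enough: Global counterexamples for
Gaussian-regularized JEPAs. arXiv:2611.12137.
\bibitem{goodviews} R.~Balestriero and Y.~LeCun. Proving and improving the
Platonic representation hypothesis with JEPAs. arXiv:2610.39302.
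\bibitem{content} J.~von K\"ugelgen et al. Self-supervised learning with data
augmentations provably isolates content from style. \emph{NeurIPS}, 2021.
\bibitem{klindt} D.~Klindt, Y.~LeCun and R.~Balestriero. When does LeJEPA
learn a world model? arXiv:2605.26379.
\bibitem{chen} T.~Chen. Why JEPA and LeJEPA can fail at every global optimum.
arXiv:2612.26987.
\bibitem{celik} R.~K.~\c{C}elik and C.~G\"olo\u{g}lu. Beyond full rank:
Jacobian volume inversion in Gaussianized JEPAs. arXiv:2612.41268.
\bibitem{balanced} M.~F.~Chen et al. Perfectly balanced: Improving transfer
and robustness of supervised contrastive learning. \emph{ICML}, 2022.
\bibitem{lejepa} R.~Balestriero and Y.~LeCun. LeJEPA: Provable and scalable
self-supervised learning without the heuristics. arXiv:2511.08544.
\bibitem{cw} S.~Knop et al. Cramer--Wold auto-encoder. \emph{JMLR} 21, 2020.
\bibitem{kerjepa} E.~Zimmermann et al. KerJEPA: Kernel discrepancies for
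Euclidean self-supervised learning. arXiv:2512.19605.
\bibitem{das} R.~Das and P.~Chaudhari. LeJEPA features are not isotropic, and
should not be. arXiv:2611.31216.
\bibitem{sudakov} V.~N.~Sudakov. Typical distributions of linear functionals
in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.} 19,
1978.
\bibitem{df} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection
pursuit. \emph{Ann. Statist.} 12:793--815, 1984.
\bibitem{bcg} S.~G.~Bobkov, G.~P.~Chistyakov and F.~G\"otze. Poincar\'e
inequalities and normal approximation for weighted sums. arXiv:2011.09237.
\bibitem{watson} G.~N.~Watson. \emph{A Treatise on the Theory of Bessel
Functions}, 2nd ed. Cambridge University Press, 1944.
\bibitem{horn} A.~Horn. Doubly stochastic matrices and the diagonal of a
rotation matrix. \emph{Amer. J. Math.} 76:620--630, 1954.
\end{thebibliography}

\appendix
\section{Normalization and basic estimates}
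\label{app:basic}
Let $M=NV$. Expanding the pooled statistic gives $M$ diagonal terms, $M(V-1)$
other terms within an example, and $M(M-V)$ terms across examples. At fixed
$t$ and $\theta$, its integrand therefore has expectation
\[
 1+(V-1)\E\cos(t\theta^\top(h-h'))+(M-V)|\cf_h|^2
 -2Mg\operatorname{Re}\cf_h+Mg^2,
\]
as in \cite{xu}. Completing the square, with $M/(M-V)=\rho$, gives
\eqref{eq:F}. The per-view statistic is the case $V=1$ of this expansion.

Write $x=h/\sqrt k$ and $R=\norm x^2$, and set
\[
 \Psi(a)=\E_\theta\cos(\sqrt{2ka}\,\theta_1)={}_0F_1(;k/2;-ka/2),\qquad
 \ell(t)=\E_\theta\cf_h(t\theta)=\E\Psi(t^2R/2).
\]
The quantity $\E\Psi(t^2\norm{x-x'}^2/2)$ equals $\E_\theta|\cf_h(t\theta)|^2$
when $x'$ is an independent copy of $x$. It equals the integrand of $J_c$ when
$x'$ is another view of the same scene. Also
\begin{equation}
 \E_\theta|\cf_h-\rho g|^2=(\ell-\rho g)^2+\Var_\theta\cf_h .
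 \label{eq:split}
\end{equation}

\begin{lemma}[Uniform kernel approximation]
\label{lem:kernel}
For all $a\ge0$, $|\Psi(a)-e^{-a}|\le\alpha_k:=(2k(k-1))^{-1/2}\le1/k$.
\end{lemma}
\begin{proof}
The hypergeometric equation is $(2a/k)\Psi''+\Psi'+\Psi=0$. Thus
$d=e^{-a}-\Psi$ solves $(2a/k)d''+d'+d=(2a/k)e^{-a}$. The function
$H=d^2+(2a/k)(d')^2$ vanishes at zero, and
\[
 H'=-\Big(2-\frac2k\Big)(d')^2+\frac{4a}ke^{-a}d'
 \le\frac{2a^2e^{-2a}}{k(k-1)}.
\]
Now integrate, using $\int_0^\infty a^2e^{-2a}da=1/4$.
\end{proof}

\begin{lemma}[White encoders]
\label{lem:white}
Every white encoder has $\E r_S=1$ and $q_s\le(1-p_s)/(kp_s)$. Moreover,
\[
 \ell\ge L_r-\alpha_k\ge g-\alpha_k,\qquad
 J_c\ge\E\kappa(n_S)-A\alpha_k,\qquad
 \Var_\theta\cf_h(t\theta)\le\frac{t^2}{k-1}.
\]
\end{lemma}
\begin{proof}
The coordinates of $h$ are centered and orthonormal, so $\E r_S=1$. Bessel's
inequality for the function $(\mathbf1_{S=s}-p_s)/p_s$ bounds $q_s$. Given
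$S=s$, the variables $R$ and $\norm{x-x'}^2/2$ have means $r_s$ and $n_s$.
Lemma~\ref{lem:kernel} and Jensen's inequality give the bounds on $\ell$ and
$J_c$.

The last bound is from \cite[Section~5]{bcg}. Bessel's inequality gives
$\|\nabla_\theta\cf_h(t\theta)\|=t\|\E he^{it\theta^\top h}\|\le t$, and the
sphere has spectral gap $k-1$.
\end{proof}

\begin{lemma}[Additive encoders]
\label{lem:additive}
Suppose $\E y_S=0$ and $\E y_Sy_S^\top=I-\Sigma$, with $\Sigma\succeq0$
diagonal. Let $n_s\ge0$ have mean $u=\tr\Sigma/k$. Put
$h=y_S+\sqrt{n_S/u}\,\Sigma^{1/2}U$, omitting the second term if $u=0$. Then
$h$ is white, has nuisance profile $n$, and satisfies
\[
 \ell\le L_r+\alpha_k+t^2/k,\qquad J_c\le\E\kappa(n_S)+A\alpha_k+M_2/k .
\]
\end{lemma}
\begin{proof}
Whiteness and the profile follow by direct computation. The case $u=0$ follows
from Lemma~\ref{lem:kernel}, so assume $u>0$. For a random variable $Z\ge0$
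with mean $\mu>0$,
\begin{equation}
 \E e^{-Z}\le e^{-\mu}+\frac{\Var Z}{2\mu}.
 \label{eq:gap}
\end{equation}
Indeed, the Taylor remainder of $e^{-z}$ at $\mu$ is
$(z-\mu)^2\int_0^1(1-v)e^{-\mu-v(z-\mu)}dv$. The integral is largest at $z=0$,
where it equals $\mu^{-2}\int_0^\mu ve^{-v}dv\le1/(2\mu)$.

Condition on $S=s$. The variable $Z=t^2R/2$ has mean $t^2r_s/2$ and variance
$t^4n_sy_s^\top\Sigma y_s/(uk^2)$. The error in \eqref{eq:gap} is thus at most
$t^2y_s^\top\Sigma y_s/(uk^2)$. Its average is at most $t^2/k$, because
$\E y_S^\top\Sigma y_S=\tr\Sigma(I-\Sigma)\le ku$.

For two views of scene $s$, the variable $Z=t^2\norm{x-x'}^2/2$ has mean
$t^2n_s$ and variance $t^4n_s^2\tr\Sigma^2/(uk)^2\le t^4n_s^2/(uk)$. The
average error is at most $t^2/(2k)$. Cases with $\mu=0$ contribute no error.
Lemma~\ref{lem:kernel} completes the proof.
\end{proof}

\section{Complete threshold and nonuniqueness proofs}
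\label{app:threshold}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $h\ne0$ be scene-only. Since $k\ge2$, some skew-symmetric $\Omega$ has
$b:=\E\norm{\Omega h}^2/k>0$. Put $h_\eps=e^{\eps U_1\Omega}h$. Then
$h_\eps\to h$ in $L^2$, and $h_\eps$ is white whenever $h$ is. Its law is the
average of two rotations of the law of $h$. By convexity and rotation
invariance, the last term of \eqref{eq:F} does not increase.

Let $D_\eps=(e^{\eps\Omega}-e^{-\eps\Omega})h$. Then $D_\eps/\eps\to2\Omega h$
and $\norm{D_\eps}\le2\eps\norm\Omega\norm h$. Dominated convergence gives
\begin{align*}
 u(h_\eps)&=\frac{\E\norm{D_\eps}^2}{4k}=b\eps^2+o(\eps^2),\\
 A-J_c(h_\eps)&=\frac12\int\E\big(1-\cos(t\theta^\top D_\eps)\big)d\nu
 =M_2b\eps^2+o(\eps^2).
\end{align*}
Since $J_c(h)=A$, we get $F(h_\eps)-F(h)\le(c-\beta M_2)b\eps^2+o(\eps^2)$.
This is negative for small $\eps>0$.

(b) An atomless probability space supports every Borel law on $\R^k$. Choose a
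scene-only $\tilde h$ with the law of $h$; it lies in the same domain. Since
$1-\cos v<v^2/2$ for $v\ne0$, the assumption $u(h)>0$ gives
$A-J_c(h)<M_2u(h)$. Therefore $F(h)-F(\tilde h)>(c-\beta M_2)u(h)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Take independent uniform permutations $\pi_{i,s}$ of the cube, and set
$h_i(s,U)=h(s,\pi_{i,s}U)$. All conditional output laws are unchanged, so each
$h_i$ is a global minimizer. Let $z_i=h_i-\E[h_i\mid S]$ and
$\Gamma_{ij}=\E_{S,U}z_iz_j^\top$.

For centered real functions $a,b$ on $D$ equally likely points and a uniform
permutation $\pi$, the average of $a\cdot(b\circ\pi)$ has mean zero and
variance $\E a^2\,\E b^2/(D-1)$. Apply this to each entry and each scene. For
$i\ne j$ it gives
\[
 \E_\pi\norm{\Gamma_{ij}}_F^2=\frac{\sum_sp_s^2k^2n_s^2}{2^k-1}
 \le\frac{k^2u^2}{2^k-1}.
\]
By Markov's inequality, $\sqrt k\norm{\Gamma_{ij}}_F>\eps ku$ has probability
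at most $k/(\eps^2(2^k-1))$. Some choice of permutations avoids all $\binom m2$
of these events. For that choice and every orthogonal $Q$,
\[
 \E\norm{h_i-Qh_j}^2\ge\E\norm{z_i-Qz_j}^2
 \ge2ku-2\sqrt k\norm{\Gamma_{ij}}_F\ge2(1-\eps)ku.\qedhere
\]
\end{proof}

\section{Complete 512-dimensional proof}
\label{app:512}
Here $c=1.25$, $\beta=0.14$, $\gamma=40.8$, $\rho=256/255$ and
$\alpha_k<1/720$. The grid enters only through the bound $t\le3$ and through
Table~\ref{tab:grid}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll@{\qquad}ll}
\toprule
Quantity & Bound & Quantity & Bound\\
\midrule
$A$ & $(2.4996,\,2.5)$ & $\int g^2t^4d\nu$ & $<0.483$\\
$M_2$ & $<2.432$ & $\int g^2t^8d\nu$ & $(1.872,\,1.874)$\\
$\int t^4d\nu$ & $<7.52$ & $\int g^2t^{12}d\nu$ & $>20.3$\\
$\kappa(1/2)=\int g\,d\nu$ & $(1.7724,\,1.7725)$ &
 $\int g^3(1+\frac{21}{16}t^2+\frac{63}{64}t^4)d\nu$ & $>1.895$\\
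$-\kappa'(1/2)=\int gt^2d\nu$ & $(0.885,\,0.886)$ &
 $\gamma\int g^2(\cosh(t^2/4)-\rho)^2d\nu$ & $<0.0803$\\
$\int gt^4d\nu$ & $<1.33$ & &\\
\bottomrule
\end{tabular}
\caption{Grid constants. Each is a sum of 17 elementary terms.}
\label{tab:grid}
\end{table}

\subsection{A lower bound for every white encoder}
Let $n_H$ and $n_L$ be the averages of $n_s$ over heavy and light scenes, so
that $u=(n_H+n_L)/2$. Define $r_H$ and $r_L$ likewise. Lemma~\ref{lem:white}
gives $r_H\le n_H+3/512$ and $r_L=2-r_H$. Hence
$|1-r_H|\ge\delta:=(0.994-n_H)_+$. By Jensen's inequality within each group,
$L_r\ge g\cosh(t^2\delta/2)$, and so
\[
 \ell-\rho g\ge g\Big(\frac{t^4\delta^2}8+\frac{t^8\delta^4}{384}
 -\frac1{255}\Big)-\frac1{720}.
\]
Integrate against $gt^4\,d\nu$ and apply Cauchy--Schwarz:
\[
 \gamma\int(\ell-\rho g)^2d\nu\ge\frac{40.8}{1.874}
 \Big(\frac{1.872}8\delta^2+\frac{20.3}{384}\delta^4
 -\frac{0.483}{255}-\frac{1.33}{720}\Big)_+^2\ge\Pi(n_H),
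\]
where
\[
 \Pi(n)=\big(1.09(0.994-n)_+^2+0.24(0.994-n)_+^4-0.018\big)_+^2 .
\]
The function $\Pi$ is convex. Substitution gives
\begin{gather*}
 \Pi(\tfrac16)>0.706,\qquad\Pi(\tfrac25)>0.157,\qquad\Pi(\tfrac12)<0.069,\\
 \Pi(\tfrac23)>0.0103,\qquad 0.15<-\Pi'(\tfrac23)<0.16 .
\end{gather*}
Since $\beta A\alpha_k<0.0005$, Lemma~\ref{lem:white} and \eqref{eq:split}
yield
\begin{equation}
 F(h)\ge\tfrac12f(n_H)+\tfrac12f(n_L)-0.0005+\Pi(n_H).
 \label{eq:low0}
\end{equation}
The tangents of the convex function $f$ at $1/2$ and $0$ show that, for
$n\ge0$,
\begin{equation}
 f(n)\ge0.31+1.125n,\qquad f(n)\ge0.3499+0.909n .
 \label{eq:tangent}
\end{equation}
Using the first for $n_H$ and the second for $n_L$, we obtain
\begin{equation}
 F(h)\ge0.3294+0.5625\,n_H+\Pi(n_H)+0.4545\,n_L .
 \label{eq:low}
\end{equation}

Suppose $u\le1/5$, so that $n_H\le2/5$. The first three terms of
\eqref{eq:low} form a convex function of $n_H$. It exceeds $0.711$ at $2/5$
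and is below $0.68$ at $1/2$. Hence $F(h)>0.711$.

Suppose instead $u\ge1/3$, and let $b=-\Pi'(2/3)$. Replace $\Pi$ by its
tangent at $2/3$. Since $0<0.5625-b<0.4545$,
\[
 F(h)\ge0.3397+\tfrac23b+2(0.5625-b)u\ge0.7147 .
\]

\subsection{An encoder below the bound}
Send the light scenes to the 511 vertices of a centered regular simplex in the
first 510 coordinates, each of squared norm $768$. On both heavy scenes put
$h=DU$, where $D$ is diagonal with $D_{ii}^2=42/85$ for $i\le510$ and
$D_{ii}^2=2$ for $i=511,512$. This encoder is white because
$768/510+42/85=2$. It has $R=1/2$ on heavy scenes, $R=3/2$ on light scenes,
and $u=1/4$.

We need a finer estimate of $\Psi$. The product formula for the Bessel
function $J_{255}$ gives $\Psi(a)=\prod_i(1-a/a_i)$ with $a_i=j_i^2/1024$.
Here the $j_i$ are the positive zeros of $J_{255}$, all of which exceed $255$
\cite[\S\S15.3, 15.41]{watson}. Thus $a_i>63$. Comparing Taylor coefficients
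gives $\sum a_i^{-1}=1$ and $\sum a_i^{-2}=1/257$. On $[0,63]$ we therefore
have
\[
 \Psi(a)=e^{-a-\Xi(a)}\le e^{-a},\qquad
 \Xi(a)=\sum_{m\ge2}\frac{a^m}m\sum_ia_i^{-m}.
\]
The function $\Xi$ is convex, and $\Xi(a+a')\ge\Xi(a)+\Xi(a')+aa'/257$. For
$a\le9$ we also have $\Xi'(a)\le(a/257)/(1-a/63)<0.041$.

For two outputs put $a=t^2R/2$ and $a'=t^2R'/2$. The tangent of $\Xi$ at
$a+a'$ gives
\begin{equation}
 \Psi\big(t^2\norm{x-x'}^2/2\big)\le\Psi(a)\Psi(a')
 \exp\Big(\tau t^2x^\top x'-\frac{aa'}{257}\Big),\qquad
 \tau=1+\Xi'(a+a').
 \label{eq:pair}
\end{equation}
All arguments of $\Psi$ here are at most $27$.

\emph{Pairs with a heavy output.} Here $a+a'\le9$, so $\tau^2<1.084$. Given
the other output, $x^\top x'$ is a Rademacher sum. Its variance $v$ is below
$5.06\cdot10^{-4}$ for a heavy--heavy pair, where $aa'=t^4/16$. It is below
$1.448\cdot10^{-3}$ for a heavy--light pair, where $aa'=3t^4/16$. In both
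cases the exponential in \eqref{eq:pair} has mean at most
\[
 \exp\big(\tau^2t^4v/2-aa'/257\big)\le\exp(5.6\cdot10^{-5}t^4)
 \le1+6\cdot10^{-5}t^4 .
\]
The prefactor $\Psi(a)\Psi(a')$ is at most $g$ in the first case and $g^2$ in
the second.

\emph{Light--light pairs.} Here $a=a'=3t^2/4$, and the scenes coincide with
probability $1/511$. Otherwise $t^2x^\top x'=-a/255$, and the exponential in
\eqref{eq:pair} is at most $e^{-y}$, where $y=(a+a^2)/257<0.204$. On this
range $510(1-e^{-y})\ge\frac74(a+a^2)$. Thus the mean of the left side of
\eqref{eq:pair} exceeds $\Psi(a)^2$ by at most
\[
 \frac{1-\Psi(a)^2\big(1+\frac74(a+a^2)\big)}{511}
 \le\frac{1-e^{-2a}\big(1+\frac74(a+a^2)\big)+7\alpha_k}{511}.
\]
We used $\Psi(a)^2\ge e^{-2a}-2\alpha_ke^{-a}$ and
$1+\frac74(a+a^2)\le\frac72e^a$. By Table~\ref{tab:grid}, the right side has
$\nu$-integral below $0.63/511$.

The three pair types have probabilities $1/4$, $1/2$ and $1/4$. Consequently
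\[
 \gamma\int\Var_\theta\cf_h\,d\nu\le40.8\Big[6\cdot10^{-5}
 \Big(\frac{1.33}4+\frac{0.483}2\Big)+\frac{0.63}{2044}\Big]<0.014 .
\]
The heavy--heavy estimate also gives $\beta J_c\le0.07(2.5+1.7726)<0.2991$.
Finally, $g-1/720\le\ell\le g\cosh(t^2/4)$. Bounding the positive and negative
parts of $\ell-\rho g$ separately,
\[
 \gamma\int(\ell-\rho g)^2d\nu
 \le0.0803+\gamma A\Big(\frac1{255}+\frac1{720}\Big)^2<0.0803+0.0029 .
\]
In total, $F(h)<0.3125+0.2991+0.014+0.0832<0.709$. Every global minimizer
therefore has $1/5<u<1/3$.

\subsection{The linear class and alignment}
The linear class is compact, and its members have $n_H=n_L=u$. By
\eqref{eq:low0} and \eqref{eq:tangent}, they satisfy
$F\ge0.3494+0.909u+\Pi(u)$. This convex bound exceeds $1.2$ at $u=1/6$ and is
below $0.88$ at $u=1/2$. It therefore exceeds $1.2$ for all $u\le1/6$.

Now take $h=(\zeta(S)+U)/\sqrt2$. Its profile has $r_s=1/2+3/1024$ on heavy
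scenes and $r_s=3/2-3/1024$ on light scenes. Lemmas~\ref{lem:white}
and~\ref{lem:additive} give $\beta J_c<0.25$,
$\gamma\int\Var_\theta\cf_h\,d\nu<0.195$, and
\[
 g-\frac1{720}\le\ell\le g\cosh(t^2/4)+\frac1{720}+\frac{t^2}{512}.
\]
Applying Minkowski's inequality to the positive part of $\ell-\rho g$,
\[
 \gamma\int(\ell-\rho g)^2d\nu\le
 \Big[\sqrt{0.0803}+\sqrt{40.8}\Big(\frac{\sqrt{2.5}}{720}
 +\frac{\sqrt{7.52}}{512}\Big)\Big]^2+0.0029<0.113 .
\]
So $F(h)<0.625+0.25+0.195+0.113<1.2$, and every linear minimizer has $u>1/6$.

Under independent nuisances, only the conditional means contribute to
$\E\langle h_1,Qh_2\rangle$. As in \cite{xu}, Cauchy--Schwarz gives
$\E\norm{h_1-Qh_2}^2/k\ge2-2\sqrt{(1-u_1)(1-u_2)}$. This yields the bounds
$2/5$ and $1/3$. Proposition~\ref{prop:many}, with $m=2^{200}$ and
$\eps=2^{-50}$, gives the remaining claim of Theorem~\ref{thm:512}.\qed

\section{Complete proof of the convex reduction}
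\label{app:program}
\subsection{The optimal value}
By Lemma~\ref{lem:white}, the profile of a white encoder is feasible for
\eqref{eq:program}, and $(\ell-\rho g)^2\ge(L_r-\rho g)_+^2-2/k$. Since
$\beta\le\gamma$,
\begin{equation}
 F(h)\ge\cE(q(h),n(h))-3A\gamma/k .
 \label{eq:lowE}
\end{equation}

Conversely, let $(q,n)$ be feasible. The numbers $kp_sq_s$ lie in $[0,1]$ and
have sum at most $k$. They are therefore majorized by a vector
$(1,\dots,1,b,0,\dots,0)$ with $b\in[0,1]$ and at most $k$ nonzero entries.
Horn's theorem \cite{horn} states that if a real vector $d$ is majorized by
$d'$, some real symmetric matrix has diagonal $d$ and eigenvalues $d'$.

Write the resulting matrix as $YY^\top$, where $Y$ has $k$ columns. Let
$y^0_s$ be row $s$ of $Y$ divided by $\sqrt{p_s}$. Then
$\norm{y_s^0}^2=kq_s$ and $\E y^0_Sy_S^{0\top}=Y^\top Y\preceq I$. In
particular, $\bar y=\E y_S^0$ satisfies $\norm{\bar y}\le1$ and
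$\E|\bar y^\top y^0_S|\le1$. Put
\[
 y_s=y_s^0-\bar y,\qquad \Sigma=I-\E y_Sy_S^\top,\qquad
 \tilde n_s=n_s+\norm{\bar y}^2/k .
\]
Then $\Sigma\succeq0$ and $\tr\Sigma=k\E\tilde n_S$. After a rotation,
$\Sigma$ is diagonal. Lemma~\ref{lem:additive} now gives a white encoder $h$
whose profile satisfies $\E|\tilde r_S-r_S|\le4/k$. By
Lemmas~\ref{lem:white} and~\ref{lem:additive}, it has
\[
 |\ell-L_r|\le\frac{1+3t^2}k,\qquad
 cu+\beta J_c\le\E f(n_S)+\frac{c+\beta(A+M_2)}k,\qquad
 \int\Var_\theta\cf_h\,d\nu\le\frac{2M_2}k .
\]
Jensen's inequality gives $L_r\ge g$, so
$(L_r-\rho g)^2\le(L_r-\rho g)_+^2+(N-1)^{-2}$. Since $\ell$, $L_r$ and
$\rho g$ are bounded by $2$ in absolute value, \eqref{eq:split} gives
$F(h)\le\cE(q,n)+C\eta$. This proves the first claim of
Theorem~\ref{thm:program}.

\subsection{The optimal profile}
The feasible set of \eqref{eq:program} is compact and convex. The function
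$\cE-\beta\E\kappa(n_S)$ is convex and continuously differentiable, and
$\kappa$ is strictly convex. When $\beta>0$, all minimizers $(q^*,n^*)$ thus
share the same $n^*$.

We claim that $n^*_s\le1$ for all $s$. Otherwise some $s$ has
$r^*_s\ge n^*_s>1$, and since $\E r^*_S=1$, some $s'$ has
$n^*_{s'}\le r^*_{s'}<1$. Decrease $n^*_s$ slightly and increase $n^*_{s'}$,
keeping $\E n_S$ fixed. By convexity this strictly lowers $\E f(n_S)$ and does
not raise $L_r(t)$ for any $t$, a contradiction.

Let $(q,n)$ be the profile of $h$, and put $d_s=|n_s-n^*_s|$. First-order
optimality gives
\[
 \cE(q,n)-\min\cE\ge\beta\,\E\big[\kappa(n_S)-\kappa(n_S^*)
 -\kappa'(n^*_S)(n_S-n_S^*)\big]
 \ge\frac{\beta\kappa''(2)}2\,\E\min(d_S^2,d_S).
\]
The last step uses $\kappa''\ge\kappa''(2)$ on $[0,2]$ when $d_s\le1$, and
convexity when $d_s>1$. By \eqref{eq:lowE} and the first claim,
$X:=\E\min(d_S^2,d_S)\le C(\eta+\Delta)/\beta$. Finally,
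$\E d_S\le\min\{2,\sqrt X+X\}\le2\sqrt X$.\qed

\section{Complete proof of the exact limits}
\label{app:limit}
In this appendix, constants depend only on $\lambda,V,G,\nu$. Note that
$\beta$ is fixed, $\gamma$ is of order $N$, and $\eta\to0$.

\subsection{Two preliminary facts}
Write $f_w=f+wB$ and $v(w)=\min_{[0,1]}f_w$. The function $B$ is convex and
nonnegative, with $B(1)=0$.

\begin{lemma}[The scalar problem]
\label{lem:scalar}
There is $a_0>0$ with the following property. For every $w\ge0$ and every
closed interval $I\subseteq[0,1]$, the minimizer $n_I$ of $f_w$ on $I$
satisfies $f_w(n)\ge f_w(n_I)+a_0(n-n_I)^2$ for $n\in I$. Moreover, for $w>0$,
\[
 1-\bar n(w)\le C/w,\qquad f(1)-C/w\le v(w)\le f(1).
\]
\end{lemma}
\begin{proof}
If $(\beta+w)M_2\le c/2$, then $f_w'\ge c/2$ on $[0,1]$. Otherwise
$f_w''\ge c\kappa''(1)/(2M_2)$ there. Either case gives the growth bound.

If $\bar n=\bar n(w)<1$, then $f_w'(\bar n)\ge0$, and so
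$w\kappa''(1)(1-\bar n)\le w(\kappa'(1)-\kappa'(\bar n))\le c$. Finally,
$f(1)\ge v(w)\ge f(\bar n)\ge f(1)-c(1-\bar n)$.
\end{proof}

\begin{lemma}[Thin shell]
\label{lem:shell}
If $Z_j\ge0$ and $\E e^{-t^2Z_j/2}\to g$ in $L^2(\nu)$, then $Z_j\to1$ in
probability.
\end{lemma}
\begin{proof}
Let $Z$ be a subsequential limit in law on $[0,\infty]$. Then
$\E e^{-t^2Z/2}=g(t)$ for $\nu$-almost every $t>0$, hence at two points
$0<t_1<t_2$. With $Y=e^{-t_1^2Z/2}$ and $b=t_2^2/t_1^2>1$, this says that
$\E Y^b=(\E Y)^b$. Thus $Y$ is constant, and $Z=1$.
\end{proof}

\subsection{The white domain}
Let $I_s=[(1-1/(kp_s))_+,1]$. The minimizer of $f$ on $I_s$ is
$n^\circ_s=\max\{\bar n(0),1-1/(kp_s)\}$. The pair $(1-n^\circ,n^\circ)$ is
feasible for \eqref{eq:program} and has $L_r=g$. By \eqref{eq:lowE} and
Theorem~\ref{thm:program}, the profile $(q,n)$ of $h$ satisfies
\[
 \E f(n_S)+\gamma\int(L_r-\rho g)_+^2d\nu\le\E f(n^\circ_S)+o(1).
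\]
The right side is bounded, while $\gamma\to\infty$, $\rho\to1$ and $L_r\ge g$.
Hence $L_r\to g$ in $L^2(\nu)$. Lemma~\ref{lem:shell} and $\E r_S=1$ give
$\E|r_S-1|=2\E(1-r_S)_+\to0$.

Since $(r_s-1/(kp_s))_+\le n_s\le r_s$, the point $\tilde n_s\in I_s$ nearest
to $n_s$ satisfies $|\tilde n_s-n_s|\le|r_s-1|$. The function $f$ is
Lipschitz, so Lemma~\ref{lem:scalar} gives
\[
 a_0\E(\tilde n_S-n^\circ_S)^2\le\E f(\tilde n_S)-\E f(n^\circ_S)\le o(1).
\]
Therefore $\E|n_S-n_S^\circ|\to0$.

\subsection{The free domain: decomposition}
For $x,x'\in\R^k$ put $\sigma=(\norm x^2+\norm{x'}^2)/2$ and $z=x^\top x'$, so
that $|z|\le\sigma$. Define
\[
 K=\kappa(\sigma-z),\qquad
 \Phi=\int e^{-t^2\sigma}\big(e^{t^2z}-1-t^2z\big)d\nu\ \ge0 .
\]
Let $\E_{s,s'}$ average over independent outputs $x,x'$ from scenes $s,s'$.
Let $L(t)=\E e^{-t^2R/2}$ and $w_s=\gamma p_s$. By Lemma~\ref{lem:kernel},
uniformly over encoders,
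\begin{equation}
\begin{split}
 F(h)={}&\sum_sp_s\big(cn_s+\beta\E_{s,s}K+w_s\E_{s,s}\Phi\big)
 +\gamma\sum_{s\ne s'}p_sp_{s'}\E_{s,s'}\Phi\\
 &+\gamma\int(L-\rho g)^2d\nu
 +\gamma\int t^2\big\|\E\, xe^{-t^2R/2}\big\|^2d\nu+O(N/k).
\end{split}
\label{eq:decomp}
\end{equation}
Every term other than the error is nonnegative.

We use three properties of these kernels. First, on unit vectors,
$K=\kappa(1-z)$ and $\Phi=B(1-z)$. Second, both are bounded and Lipschitz in
$(x,x')$, uniformly in $k$. This holds because
$y\mapsto e^{-\norm y^2/2}$ and $y\mapsto ye^{-\norm y^2/2}$ are bounded and
Lipschitz with absolute constants. Third, on the convex cone $|z|\le\sigma$,
\begin{equation}
 \Phi\le Cz^2,\qquad|\partial_\sigma\Phi|\le Cz^2,\qquad
 |\partial_z\Phi|\le C|z| .
 \label{eq:Phi}
\end{equation}
These bounds follow from $e^y-1-y\le y^2e^{|y|}/2$, from
$|e^y-1|\le|y|e^{|y|}$, and from the finite sixth moment of $\nu$.

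\subsection{The free domain: upper bound}
Put $\bar q_s=1-\bar n(w_s)$. Lemma~\ref{lem:scalar} gives $w_s\bar q_s\le C$,
hence $p_s\bar q_s\le C/N$. Draw independent uniform cube points $\xi_s$ and
define
\[
 h(s,U)=\sqrt{\bar q_s}\,\xi_s-\sum_jp_j\sqrt{\bar q_j}\,\xi_j
 +\sqrt{\bar n(w_s)}\,U .
\]
For every realization of $\xi$, this encoder is centered and has $\norm x\le3$
and $n_s=\bar n(w_s)$.

Expand $x^\top x'$ for scenes $s,s'$. Products of distinct cube points
contribute at most $9/\sqrt k$ in $L^2(\xi,U,U')$. The remaining terms sum to
\[
 \bar q_s\mathbf1_{s=s'}-p_s\bar q_s-p_{s'}\bar q_{s'}+\sum_jp_j^2\bar q_j .
\]
The expansion of $R$ has the additional term $\bar n(w_s)$. With
$\tau=k^{-1/2}+N^{-1}$, we get, uniformly in $s$ and $s'$,
\[
 \norm{z-\bar q_s\mathbf1_{s=s'}}_{L^2}\le C\tau,\qquad
 \norm{R-1}_{L^2}\le C\tau .
\]

Now average \eqref{eq:decomp} over $\xi$. By \eqref{eq:Phi}, the term with
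$s\ne s'$ is $O(N\tau^2)$. So are both integral terms, because
$|L-g|\le t^2\E|R-1|/2$ and, by centering,
$\|\E\,xe^{-t^2R/2}\|\le3t^2\E|R-1|/2$.

Within scene $s$, the mean of $K$ is $\kappa(\bar n(w_s))+O(\tau)$. For
$\Phi$, apply \eqref{eq:Phi} along the segment from $(1,\bar q_s)$ to
$(\sigma,z)$, on which the second coordinate is bounded by $9$:
\[
 |\Phi-B(\bar n(w_s))|\le
 C\big(\bar q_s+|z-\bar q_s|\big)\big(|z-\bar q_s|+|\sigma-1|\big).
\]
After multiplication by $w_s$, the right side has mean $O(\tau+N\tau^2)$.
Since $N\tau^2\to0$,
\begin{equation}
 \inf F\le\E v(w_S)+o(1).
 \label{eq:upper}
\end{equation}

\subsection{The free domain: all near-minimizers}
Let $F(h)\le\inf F+o(1)$. By \eqref{eq:upper} and \eqref{eq:decomp}, the
quantity $\gamma\int(L-\rho g)^2d\nu$ is bounded. Lemma~\ref{lem:shell} then
gives $R\to1$ in probability. Let $\hat x=x/\norm x$, with an arbitrary unit
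vector when $x=0$. Put
\[
 e_s=\E[\min(1,\norm{x-\hat x})\mid S=s],\qquad
 \hat n_s=1-\norm{\E[\hat x\mid S=s]}^2\in[0,1].
\]
Then $\E e_S\to0$. The first two kernel properties and Jensen's inequality
give
\[
 \E_{s,s}K\ge\kappa(\hat n_s)-Ce_s,\qquad
 \E_{s,s}\Phi\ge B(\hat n_s)-Ce_s .
\]

The projection $\tilde x$ of $x$ onto the unit ball is a 1-Lipschitz function
of $x$, so its total conditional variance is at most $n_s$. It also satisfies
$\norm{\tilde x-\hat x}\le\min(1,\norm{x-\hat x})$. Comparing the variances of
$\tilde x$ and $\hat x$ gives $n_s\ge\hat n_s-4e_s$. Consequently
$\E|n_S-\hat n_S|\le\E(n_S-\hat n_S)+o(1)$.

Fix $T>0$ and let $w^T_s=\min(w_s,T)$. In \eqref{eq:decomp}, keep only the
first sum and replace $w_s$ by $w_s^T$, which is allowed because $\Phi\ge0$.
Lemma~\ref{lem:scalar} gives
\[
 F(h)\ge\E v(w_S^T)+c\,\E|n_S-\hat n_S|
 +a_0\E\big(\hat n_S-\bar n(w^T_S)\big)^2-o(1).
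\]
The same lemma bounds both $v(w_s)-v(w_s^T)$ and $|\bar n(w_s)-\bar n(w_s^T)|$
by $C/T$. Comparison with \eqref{eq:upper} now yields
\[
 \limsup\E|n_S-\bar n(w_S)|\le C\big(T^{-1}+T^{-1/2}\big).
\]
Letting $T\to\infty$ completes the proof of Theorem~\ref{thm:limit}.\qed

\end{document}
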